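# Augmented numerical designs for the calibration of computer codes: when maximum likelihood discards the space-filling runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian calibration of a slow computer code is usually carried out with a Gaussian process emulator in place of the code. Damblin et al. (2018) showed that the resulting surrogate posterior converges in Kullback–Leibler divergence as the design fills the input space. They also recommended adding runs at the field locations, near well-fitting parameters. Their method estimates the hyper-parameters by maximum likelihood, but their proof holds them fixed. We study how far the result survives estimation, for Matérn emulators with fixed non-integer smoothness $\nu$, a constant mean and no nugget.

With a single unconstrained range, convergence holds for every nonconstant code in the native space. With two unconstrained ranges, one for the control variables and one for the parameters, it can fail. If a space-filling Latin hypercube is augmented with enough runs, regularly spaced in a rapidly shrinking window of parameters, the surrogate posterior of any smooth nonconstant code converges to the posterior of its Taylor polynomial. For $\nu>1$, lattice-like initial designs and nondegenerate smooth codes, we find the exact share of space-filling runs that separates this failure from convergence. It is $3/10$ for the Matérn $5/2$ kernel with one control variable and one parameter.

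## 1 Introduction

Calibration uses field measurements to learn the uncertain parameters of a computer code. When the code is expensive, it is replaced in the likelihood by a Gaussian process emulator (GPE) fitted to a limited number of runs (Kennedy and O'Hagan, 2001). In the modular approach (Liu et al., 2009), the hyper-parameters of the GPE are estimated from these runs and then plugged in. One thus samples a surrogate posterior distribution (SPD) instead of the actual posterior distribution (APD).

Damblin et al. (2018) made two contributions to the choice of the runs. Their Proposition 1 states that the Kullback–Leibler (KL) divergence between the APD and the SPD vanishes with the covering distance of the design. They then proposed to augment an initial Latin hypercube design (LHD) with runs at the field locations, for parameter values of high posterior density. Adding runs never increases the covering distance, so the proposition appears to make any augmentation safe. However, its proof treats the hyper-parameters as constants, whereas the added runs change their estimates.

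Later results do not settle this point. Stuart and Teckentrup (2018) and Helin et al. (2023) bound the error of surrogate posteriors for a given kernel. Kim and Sanz-Alonso (2024) obtain convergence by mixing optimization iterates with random points, again for a given kernel. Teckentrup (2020) and Wynne et al. (2021) allow estimated hyper-parameters, under compactness or uniform norm-equivalence conditions. Karvonen et al. (2020) analyze the estimated variance at a fixed range. Two negative results are closer to ours. Karvonen and Oates (2023) show that the maximum likelihood range is infinite when the data differ from the prior mean by a constant. Bull (2011) shows that an estimated variance can stop the Expected Improvement algorithm from exploring. In the failure described here, the data are not constant and the design does fill the space.

We consider Matérn emulators with fixed non-integer smoothness $\nu$, a constant mean and no nugget. We prove four results.

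- With one range, no constraint on the estimate is needed. The SPD converges for every nonconstant code in the native space and all designs that fill the input space, however clustered (Proposition 1).
- With separate unconstrained ranges for control variables and parameters, concentrated added runs make the emulator ignore the initial LHD. This happens for every smooth nonconstant code (Proposition 2).
- For $\nu>1$, lattice-like initial designs, nondegenerate smooth codes and sufficiently concentrated added runs, the failure occurs below an explicit share of initial runs, and convergence holds above it (Proposition 3).
- A regularly spaced initial design restricted to the field locations is immune to the same augmentation (Proposition 4).

The proofs weigh the data-fit term of the likelihood against its determinant, as Karvonen (2023) did to study smoothness estimates. The appearance of polynomials at long ranges is familiar from flat limits of kernel interpolants (Song et al., 2012). What we add is that the likelihood itself selects a degenerate limit, and the point at which it starts to do so. Our designs idealize the heuristic of Damblin et al. (2018). We do not claim that their Expected Improvement algorithms generate them.

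Section 2 sets up the problem and treats a single range. Section 3 deals with augmented designs. Section 4 gives examples and Section 5 concludes. The proofs are collected at the end.

## 2 Calibration framework

### 2.1 Notations and modeling

The code $y(x,\tau)$ has control variables $x\in\mathcal X=[0,1]^d$ and parameters $\tau\in\mathcal T=[0,1]^p$. Put $\Omega=\mathcal X\times\mathcal T$ and $\ell=d+p$. Distances between inputs are taken in the maximum norm. The covering distance of a finite subset of a cube is the largest distance from a point of the cube to that subset. A code is called *smooth* if it is the restriction of a function in $C_c^\infty(\mathbb R^\ell)$.

We fix distinct field locations $\mathbf X^f=\{x_1,\dots,x_n\}$, measurements $z=(z_1,\dots,z_n)$, a noise variance $\lambda^2>0$ and a positive prior density $\pi$ on $\mathcal T$. For a function $g$ on $\mathbf X^f\times\mathcal T$, let
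$$SS_g(\theta)=\sum_{i=1}^n\big(z_i-g(x_i,\theta)\big)^2,\qquad \pi_g(\theta)\propto e^{-SS_g(\theta)/(2\lambda^2)}\pi(\theta).$$
The APD is $\pi_y$.

The letters $c,C$ denote positive constants. They may depend on the objects just fixed, on $y$, on $\nu$ and on the constants in the assumptions. They do not depend on the design size or on the quantities $\kappa,t,\delta$ introduced below.

### 2.2 Gaussian process emulator

Fix a non-integer $\nu>0$, and put $r=\lfloor\nu\rfloor$ and $m=\nu+\ell/2$. For $t>0$, consider the Matérn kernel
$$G_t(v)=(2\pi)^{-\ell}\int e^{i\omega\cdot v}\,(t^2+\|\omega\|^2)^{-m}\,d\omega=t^{-2\nu}G_1(tv).$$
Its native space (reproducing kernel Hilbert space) is $H^m(\mathbb R^\ell)$, with
$$\|f\|_t^2=(2\pi)^{-\ell}\int(t^2+\|\omega\|^2)^m\,|\mathcal Ff(\omega)|^2\,d\omega .$$
We also use this formula at $t=0$.

Let $A_\kappa(x,\tau)=(\kappa x,\tau)$. The prior on the code has constant mean $\beta$ and covariance
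$$\sigma^2G_t\big(A_\kappa(v-v')\big),\qquad \sigma^2,\kappa,t>0. \tag{1}$$
This is the Matérn model with range $1/t$ in $\tau$ and range $1/(\kappa t)$ in $x$. We have only reparametrized the variance, so that $\sigma^2$ measures roughness along $\tau$ (compare Stein, 1999). Setting $\kappa=1$ gives a single range.

### 2.3 Calibration using a GPE

Let $\mathbf D_M\subset\Omega$ be a design of $M$ distinct points, and let $\mathbf G(\kappa,t)$ be the Gram matrix of $G_t$ on $A_\kappa\mathbf D_M$. Define
$$Q(\kappa,t)=\min\big\{\|f\|_t^2:\ \beta\in\mathbb R,\ \ \beta+f\circ A_\kappa=y\text{ on }\mathbf D_M\big\}. \tag{2}$$
For given $(\kappa,t)$, the likelihood of the runs is maximized by the $\beta$ of (2) and by $\sigma^2=Q/M$. Up to an additive constant, the profile log-likelihood is $-MF/2$, where
$$F(\kappa,t)=\log Q(\kappa,t)+\frac1M\log\det\mathbf G(\kappa,t).$$
Since a maximizer need not exist, we call *maximum likelihood estimate* any $(\hat\kappa,\hat t)$ with $F(\hat\kappa,\hat t)\le\inf F+1$. The results hold for every such choice. If the infimum is $-\infty$, they hold for every pair at which $F$ is small enough.

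Write $\hat Q=Q(\hat\kappa,\hat t)$, and let $(\hat\beta,\hat f)$ attain it. The mean of the GPE is $\mu=\hat\beta+\hat f\circ A_{\hat\kappa}$. Let $V(\theta)$ be its plug-in conditional covariance matrix at the points $(x_i,\theta)$. As in Damblin et al. (2018), the SPD is
$$\pi^C(\theta)\propto\mathcal N\big(z;\ (\mu(x_i,\theta))_{i\le n},\ V(\theta)+\lambda^2I_n\big)\,\pi(\theta).$$

**Main goal of the paper.** We ask when $\mathrm{KL}_M=\mathrm{KL}(\pi_y\,\|\,\pi^C)$ tends to zero. The first answer is that it suffices to constrain the ratio of the two ranges.

**Proposition 1.** *Assume that:*

- **A1** *$y$ is nonconstant on $\Omega$ and is the restriction of a function in $H^m(\mathbb R^\ell)$;*
- **A2** *the likelihood is maximized over all $t>0$ and over $\kappa$ in a fixed compact subset of $(0,\infty)$, for instance $\{1\}$;*
- **A3** *the covering distance $h$ of $\mathbf D_M$ in $\Omega$ tends to $0$.*

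*Then, for $M$ large enough,*
$$\hat t\le C,\qquad\sup_\Omega|\mu-y|\le Ch^\nu,\qquad\mathrm{KL}_M\le Ch^{2\nu}.$$

No separation between design points is required, and the estimated range is allowed to tend to infinity. For Matérn kernels with one range, this supplies the estimation step missing from the proof of Damblin et al. (2018).

## 3 Augmented designs for calibration

From now on, the likelihood is maximized over all $\kappa,t>0$. The design consists of $N$ initial runs $\mathbf D^0$ and $K$ added runs $\mathbf D^+$, with $M=N+K$ and $N,K\to\infty$.

Fix $\theta_0\in\mathcal T$, for example the mode of the APD. Let $W_\delta\subset\mathcal T$ be a cube of side $\delta$ containing $\theta_0$, and put $q=\delta K^{-1/p}$. For a fixed $\Lambda\ge1$, the added runs satisfy:

- **B1** $\mathbf D^+\subset\mathbf X^f\times W_\delta$, and the parameter values added at each field location have covering distance at most $\Lambda q$ in $W_\delta$;
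- **B2** the parameter value of each added run is at distance at least $q/\Lambda$ from that of every other run of $\mathbf D_M$.

Thus each added run has its own parameter value, as in a one-at-a-time strategy.

Let $\tilde y(x_i,\cdot)$ be the Taylor polynomial of degree $r$ of $y(x_i,\cdot)$ at $\theta_0$, and put
$$\mathrm{KL}_\infty=\mathrm{KL}(\pi_y\,\|\,\pi_{\tilde y}).$$
This number is zero only if $SS_y-SS_{\tilde y}$ is constant. It is therefore positive whenever $SS_y$ is not a polynomial of degree at most $2r$.

**Augmenting a Latin hypercube.** We first ask very little of the initial design:

- **B3** the covering distance of $\mathbf D^0$ in $\Omega$ tends to $0$; its $x$-coordinates differ from each other and from the field locations; its $\tau$-coordinates are at least $N^{-s}$ apart, for a fixed $s>0$.

Any sequence of centered LHDs that fills $\Omega$ and avoids the field locations satisfies B3 with $s=1$.

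**Proposition 2.** *Let $y$ be smooth and nonconstant, and assume B1–B3.*

*(i) If $\delta$ is fixed and $(N\log N)/M\to0$, then*
$$\limsup|\mathrm{KL}_M-\mathrm{KL}_\infty|\le C\delta^{r+1-\nu}.$$

*(ii) If $N/M\to\varphi<1-r/\nu$, and $\delta=N^{-B}$ for a large enough constant $B$, then*
$$\sup_{\mathbf X^f\times\mathcal T}|\mu-\tilde y|\to0,\qquad\sup_{\mathcal T}\|V\|\to0,\qquad\mathrm{KL}_M\to\mathrm{KL}_\infty. \tag{3}$$

The covering distance tends to zero and the code lies in the native space of every kernel in (1). Yet the limit in (3) keeps no trace of the initial runs, and the emulator reports no uncertainty. When $\mathrm{KL}_\infty>0$, part (i) shows that a small fixed window is already enough to prevent convergence.

The reason is that the added runs see a nearly polynomial function of $\tau$, so they favor a very small $\sigma^2$. The initial runs would contradict this value. But their $x$-coordinates are distinct, and a large $\kappa$ attributes their variation to $x$ instead.

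**The critical share of initial runs.** To locate the transition exactly, we need a well-spread initial design and a nondegenerate code:

- **B4** every axis-parallel box in $\Omega$ of volume $\Lambda/N$ contains a point of $\mathbf D^0$;
- **B5** distinct points $(x,\tau),(x',\tau')$ of $\mathbf D^0$ satisfy $|x-x'|^d|\tau-\tau'|^p\ge(\Lambda N)^{-1}$, and $|x-x_i|^d\ge(\Lambda N)^{-1}$ for all $i$;
- **B6** $y$ is smooth, $y(x,\cdot)$ is not a polynomial for some $x$, and $y(\cdot,\tau)$ is not a polynomial for some $\tau$;
- **B7** for some multi-index with $|\alpha|=r$, the numbers $\partial_\tau^\alpha y(x_i,\theta_0)$, $i\le n$, are not all equal.

For $\nu>1$, define
$$\varphi^*=\frac{(\nu-r)(d+2\nu)(d+p)}{\nu\,[(d+2\nu)(d+p)-2rp]},\qquad B^*=\frac{(\nu-r)(d+2\nu)}{2rd\,(r+1-\nu)}.$$
One has $1-r/\nu<\varphi^*<1$.

**Proposition 3.** *Let $\nu>1$, and assume B1, B2 and B4–B7. Let $N/M\to\varphi\in(0,1)$ and $\delta=N^{-B}$ with $B>0$.*

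*(i) If $\varphi<\varphi^*$ and $B\ge B^*$, then (3) holds.*

*(ii) If $\varphi>\varphi^*$, then $c\le\hat\kappa\le C$ and $\mathrm{KL}_M\le CN^{-2\nu/(d+p)}$ for $N$ large enough.*

**Restricted initial designs.** Damblin et al. (2018) also start from designs restricted to $\mathbf X^f\times\mathcal T$. These have no critical share.

**Proposition 4.** *Assume A1, with $y$ nonconstant on $\mathbf X^f\times\mathcal T$. Assume B1, B2 and $\log(1/\delta)=O(M)$. Let $\mathbf D^0\subset\mathbf X^f\times\mathcal T$ have parameter values at least $N^{-1/p}/\Lambda$ apart, with covering distance at most $\Lambda N^{-1/p}$ in $\mathcal T$ at each field location. Then, whatever the ratio $N/M$, we have $\mathrm{KL}_M\le CN^{-2\nu/p}$ for $N,K$ large enough.*

## 4 Examples

**Designs satisfying the assumptions.** Take a lattice $\mathcal L\subset\mathbb R^\ell$ in which the product of the coordinates of every nonzero vector is at least $1$ in absolute value. The ring of integers of a totally real number field gives one, as in Frolov (1976). For $\ell=2$, one may take $\{(j+k\sqrt2,\,j-k\sqrt2):j,k\in\mathbb Z\}$.

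The set $\varepsilon\mathcal L\cap\Omega$ has $N\asymp\varepsilon^{-\ell}$ points and satisfies the first part of B5. Any image of $\mathcal L$ under a diagonal map of determinant one has no nonzero vector shorter than $1$. By Minkowski's second theorem, these images have uniformly bounded covering radii, which gives B4. Deleting at most $n$ points gives the second part of B5 and only changes $\Lambda$.

Added runs satisfying B1–B2 exist whenever the initial parameter values are at least $q$ apart. Take a grid of mesh of order $q$ in $W_\delta$, assign the field locations cyclically along one axis, and shift points by a fraction of $q$ where needed.

**A 2D example.** The first test code of Damblin et al. (2018) is $y(x,\tau)=(6x-2)^2\sin(\tau x-4)$, with $\tau\in[5,15]$, $\mathbf X^f=\{0.1,0.3,0.8\}$ and $\nu=5/2$. Rescale $\tau$ to $[0,1]$ and let $\theta_0$ correspond to $12$.

Assumption B6 is clear. At $\tau=12$, the derivative $\partial_\tau^2y$ is about $0.007$ for $x=0.1$ and about $3.17$ for $x=0.8$, so B7 holds. For any data, $SS_y$ is a nonconstant trigonometric sum, so $\mathrm{KL}_\infty>0$. Here $\varphi^*=3/10$ and $B^*=3/2$. With the designs above and $\delta=N^{-3/2}$, calibration therefore converges if the limiting share of added runs is below $70\%$, and fails if it is above.

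**A lost mode.** Let $d=p=1$, $\nu=5/2$, $y(x,\tau)=(1+x)\cos(2\pi\tau)$, $z=0$ and $\theta_0=1/4$. The APD is symmetric about $1/2$. The limit $\pi_{\tilde y}$ in Proposition 2(ii) is a truncated normal distribution centered at $1/4$, with variance of order $\lambda^2$. Hence
$$\mathrm{KL}_\infty\ge-\tfrac12\log\pi_{\tilde y}([1/2,1])-\log2\ \ge\ c\lambda^{-2}-C$$
for small $\lambda$, with $c,C$ independent of $\lambda$. The limiting error can thus be arbitrarily large.

## 5 Conclusion

For the Matérn emulators considered here, a vanishing covering distance guarantees convergence of modular calibration when the ratio of the two ranges is bounded above and below. It does not when that ratio is free. Concentrated runs at the field locations can then cancel the benefit of a space-filling design, and Proposition 3 gives the exact proportion at which they do so for lattice-like designs. Bounding the ratio avoids the problem, as does the restricted initial design of Proposition 4.

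The results are asymptotic. Section 3 does not cover batches that share one parameter value across field locations, or a separate range for each parameter when $p>1$. We have not considered a nugget or an estimated smoothness. Whether Expected Improvement itself can drive a design past the critical share remains open.

## Preliminary lemmas

Write $[g]_\nu=\max_{|\alpha|=r}\sup_{v\ne v'}|\partial^\alpha g(v)-\partial^\alpha g(v')|/|v-v'|^{\nu-r}$. The Taylor remainder of degree $r$ at distance $\rho$ is at most $C[g]_\nu\rho^\nu$. Fix a smooth function $\chi$ supported in $(-1,1)^\ell$ and equal to $1$ on $[-1/2,1/2]^\ell$.

We use three standard facts (see Wendland, 2005, for the first and third).

- Under $G_t$, the conditional standard deviation at $v$ given a finite set $Z$ is $\sup\{f(v):\|f\|_t\le1,\ f|_Z=0\}$.
- A Gram determinant is the product of the successive conditional variances. In particular, it is at most the product of the determinants of its diagonal blocks.
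- By Markov's inequality, a subset $Z$ of the unit cube with small enough covering distance is *norming* for polynomials of a given degree: $\sup|P|\le2\max_Z|P|$.

The first lemma gathers classical estimates in a form that is uniform in $t$.

**Lemma 1.** *Let $f\in H^m(\mathbb R^\ell)$ and $t>0$.*

*(a) $[f]_\nu\le C\|f\|_t$, and $|\partial^\alpha f|\le Ct^{|\alpha|-\nu}\|f\|_t$ for $|\alpha|\le r$.*

*(b) If $\rho\le1/t$, then $\|f(\cdot/\rho)\|_t\le\rho^{-\nu}\|f\|_1$.*

*(c) There is $c_0>0$ with the following property. Let $g$ be defined on a cube of side $R$ and dimension at most $\ell$, and let it vanish on a subset with covering distance at most $h\le c_0R$. Then $|\partial^\alpha g|\le Ch^{\nu-|\alpha|}[g]_\nu$ on the cube, for $|\alpha|\le r$.*

*(d) Let $\mathcal P$ be the polynomials of degree less than $\lceil m\rceil$. For cubes $U\subset\mathbb R^\ell$ of side $R$ with bounded overlap,*
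$$\sum_U\min_{P\in\mathcal P}\sup_U|f-P|^2\le CR^{2\nu}\|f\|_t^2.$$

*Proof.* Part (a) follows from Fourier inversion and the Cauchy–Schwarz inequality, since
$$\int\frac{\|\omega\|^{2r}\min(1,\rho\|\omega\|)^2}{\|\omega\|^{2m}}\,d\omega=C\rho^{2(\nu-r)},\qquad\int\frac{\|\omega\|^{2|\alpha|}\,d\omega}{(t^2+\|\omega\|^2)^m}=Ct^{2|\alpha|-2\nu}.$$
Part (b) follows from $\|f(\cdot/\rho)\|_t=\rho^{-\nu}\|f\|_{t\rho}$.

For (c), each point lies in a subcube of side $h/c_0$, in which the zeros of $g$ are norming for degree $r$. The Taylor polynomial of $g$ at that point is $O(h^\nu[g]_\nu)$ on those zeros, hence on the subcube. Markov's inequality then bounds its derivatives.

For (d), the Bramble–Hilbert lemma of integer or fractional order (Dupont and Scott, 1980), the Sobolev embedding and scaling give $\min_P\sup_U|f-P|\le CR^\nu|f|_{m,U}$, where $|f|_{m,U}$ is the Sobolev–Slobodeckij seminorm on $U$. The squares of these seminorms sum to at most $C\|f\|_0^2$. ∎

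In all four propositions, the runs eventually include two responses that differ by at least a constant. Lemma 1(a) then gives
$$Q(\kappa,t)\ge ct^{2\nu}\qquad\text{for all }\kappa,t. \tag{4}$$
Consequently, for any bounded sequence $E$ and any sequence $\eta\to0$,
$$\hat Q\le E\max(1,\eta\hat t)^{2\nu}\quad\Longrightarrow\quad\hat Q\le E\ \text{ eventually}. \tag{5}$$
Indeed, $\eta\hat t\ge1$ would imply $c\le E\eta^{2\nu}$.

In the next lemma, part (a) is of the type given by Schaback (1995). Part (b) compares a determinant with approximation widths, as in DeVore et al. (2013).

**Lemma 2.** *Let $\mathbf G$ be the Gram matrix of $G_t$ on points $v_1,\dots,v_N$.*

*(a) If $v_j$ is at distance at least $\rho_j$ from $v_1,\dots,v_{j-1}$, then $\det\mathbf G\ge c^N\prod_j\min(\rho_j,1/t)^{2\nu}$.*

*(b) Suppose the points lie in a box with $k$ sides of length $R\le1/t$ and all other sides of length at most $RN^{-1/k}$. Then $\det\mathbf G\le C^N(RN^{-1/k})^{2\nu N}(tR)^{-C}$.*

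*Proof.* For (a), test the $j$th conditional variance with $\chi((\cdot-v_j)/\rho)$, where $\rho=\min(\rho_j,1/t)$, and use Lemma 1(b).

For (b), let $L$ be the number of multi-indices with $|\alpha|\le r$. For $1\le b\le N$, the box is covered by at most $b$ cubes of side $2Rb^{-1/k}$. By Taylor expansion and Lemma 1(a), every $G_t(\cdot-v_j)$ is within $C(Rb^{-1/k})^\nu$ of a common space of dimension at most $Lb$. That space is spanned by the representers of the derivatives at the centers of the cubes. The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $\mathbf G$ therefore satisfy
$$\sum_{j>Lb}\gamma_j\le CNR^{2\nu}b^{-2\nu/k}.$$
For $j>2L$, the choice $b=\lfloor j/(2L)\rfloor$ gives $\gamma_j\le CNR^{2\nu}j^{-1-2\nu/k}$. For $j\le2L$, the trace bound $\gamma_j\le CNt^{-2\nu}$ gives the same inequality with an extra factor $(tR)^{-2\nu}$. Multiply these bounds and use $N!\ge(N/e)^N$. ∎

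Under B1, each field location carries at least $cK$ added runs. Applying Lemma 2(b) at each location gives, for $t\le1$ and every $\kappa$,
$$\prod_{i\le n}\det\big(\text{Gram matrix of the runs added at }x_i\big)\le C^Kq^{2\nu K}(t\delta)^{-C}. \tag{6}$$

**Lemma 3.** *Let $g$ be $y$ or $\tilde y$. Suppose that $|\mu-g|\le\varepsilon$ on $\mathbf X^f\times\mathcal T$ and $\|V\|\le\varepsilon$ on $\mathcal T$, with $\varepsilon$ bounded. Then $|\mathrm{KL}_M-\mathrm{KL}(\pi_y\|\pi_g)|\le C\varepsilon$. If $g=y$, then $\mathrm{KL}_M\le C\varepsilon^2$.*

*Proof.* The Gaussian log-density is Lipschitz in $(\mu,V)$ on bounded sets with $V\succeq0$. After normalization, $\Delta=\log(\pi^C/\pi_g)$ thus satisfies $|\Delta|\le C\varepsilon$, which gives the first claim. If $g=y$, then $\mathrm{KL}_M=\int(e^\Delta-1-\Delta)\,\pi_y\le C\varepsilon^2$. ∎

**Lemma 4.** *Let $y$ be smooth, assume B1, and let $K$ be large. Then, for all $i$ and $|\alpha|\le r$,*
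$$|\partial_\tau^\alpha(\mu-y)(x_i,\theta_0)|\le C(1+\hat Q^{1/2})\,q^{\nu-r}.$$
*Moreover, $|\mu-\tilde y|\le C(\hat Q^{1/2}+q^{\nu-r})$ on $\mathbf X^f\times\mathcal T$, and $\|V\|\le C\hat Q/M$ on $\mathcal T$.*

*Proof.* The map $A_\kappa$ does not rescale $\tau$. Hence $[\mu(x_i,\cdot)]_\nu\le C\hat Q^{1/2}$, whatever $\hat\kappa$ and $\hat t$ are. The first claim is Lemma 1(c) for $(\mu-y)(x_i,\cdot)$ on $W_\delta$. The second follows by Taylor expansion of $\mu(x_i,\cdot)$ at $\theta_0$.

Now let $\|f\|_{\hat t}\le1$, with $f$ vanishing on $A_{\hat\kappa}\mathbf D_M$. The same argument gives $|f(\hat\kappa x_i,\tau)|\le C$ on $\mathcal T$. Since $\hat\sigma^2=\hat Q/M$, the last claim follows. ∎

**Lemma 5.** *Let $y$ be smooth and let $t$ be smaller than a suitable constant. For each $i$ and $\kappa\ge1/t$, there is a function $f_i$ such that*
$$\|f_i\|_t\le C(t^{\nu-r}+\delta^{r+1-\nu}).$$
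*Moreover, $f_i\circ A_\kappa$ equals $y$ on $\{x_i\}\times W_\delta$, vanishes at the other field locations, and is bounded by $C$ on $\Omega$.*

*Proof.* Let $v_i=(\kappa x_i,\theta_0)$. Fix $b\in(0,1]$ smaller than every distance between field locations. For $v\in\mathbb R^\ell$ with last $p$ coordinates $\tau$, put
$$f_i(v)=\chi\Big(\frac{t(v-v_i)}b\Big)\,\tilde y(x_i,\tau)+\chi\Big(\frac{v-v_i}{2\delta}\Big)\,(y-\tilde y)(x_i,\tau).$$
For $t\le b/2$, the claims about its values hold. The two terms have the forms $t^{-r}g_1(t(v-v_i))$ and $\delta^{r+1}g_2((v-v_i)/\delta)$. Here $g_1,g_2$ are supported in a fixed cube, and their derivatives of each order are bounded uniformly in $t$ and $\delta$. Lemma 1(b) gives the norm bound. ∎

## Proof of Proposition 1

Write $\kappa=\hat\kappa$ and $t=\hat t$. By A2, the map $A_\kappa$ changes distances and norms only by bounded factors. In particular $Q(\kappa,1)\le C$. We show that
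$$\big(\det\mathbf G(\kappa,1)/\det\mathbf G(\kappa,t)\big)^{1/M}\le C\max(1,th)^{2\nu}. \tag{7}$$
For $t\le1$, this holds because $\mathbf G(\kappa,t)\succeq\mathbf G(\kappa,1)$. Let $t>1$.

We need the inequality
$$\|\chi g\|_1\le C\Big(\|g\|_0+\sup_{[-1,1]^\ell}|g|\Big),\qquad g\in H^m. \tag{8}$$
To prove it, split $g$ at the frequency $\|\omega\|=1$. The high-frequency part has $H^m$ norm, and hence supremum, at most $C\|g\|_0$. The low-frequency part has derivatives of order $\lceil m\rceil$ bounded by $C\|g\|_0$, by the Cauchy–Schwarz inequality. Its values on the cube are bounded by the right side of (8), and therefore so are its intermediate derivatives. Multiplication by $\chi$ is bounded on $H^m$, so (8) follows.

Order the design so that each $v_j$ is a point farthest from its predecessors. Let $h_j\ge h$ be the covering distance of $\{v_1,\dots,v_{j-1}\}$ in $\Omega$, with $h_1=1$. A packing argument gives $h_j\le h+Cj^{-1/\ell}$. Since $h\ge cM^{-1/\ell}$,
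$$\prod_{j\le M}(h_j/h)\le\prod_{j\le M}C(M/j)^{1/\ell}\le C^M. \tag{9}$$

Let $\|f\|_1\le1$, with $f$ vanishing at $A_\kappa v_1,\dots,A_\kappa v_{j-1}$, and put $w=A_\kappa v_j$. Then $|f|\le Ch_j^\nu$ within distance $h_j$ of $w$. This follows from Lemma 1(c) and Taylor expansion if $h_j\le c_0$, and from Lemma 1(a) otherwise.

Set $\rho=\min(h_j,1/t)$ and $g(u)=\rho^{-\nu}f(w+\rho u)$, so that $\|g\|_0\le1$. Lemma 1(b) and (8) give
$$\big\|\chi((\cdot-w)/\rho)\,f\big\|_t\le\|\chi g\|_1\le C(h_j/\rho)^\nu\le C(h_j/h)^\nu\max(1,th)^\nu .$$
The truncated function keeps the zeros of $f$ and its value at $w$. The right side therefore bounds the ratio of the $j$th conditional standard deviations under $G_1$ and $G_t$. Multiplying over $j$ and using (9) proves (7).

Now $F(\kappa,t)\le F(\kappa,1)+1$ gives $\hat Q\le C\max(1,h\hat t)^{2\nu}$. By (5), $\hat Q\le C$, and by (4), $\hat t\le C$. Thus $[\mu-y]_\nu\le C$. Lemma 1(c) yields $|\mu-y|\le Ch^\nu$ and $\|V\|\le Ch^{2\nu}/M$. Lemma 3 completes the proof. ∎

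## Proof of Proposition 2

Fix a design and a small $t$, and let $\kappa\to\infty$. By B3, $\mathbf G(\kappa,t)$ tends to an invertible block-diagonal matrix. It has $N$ scalar blocks equal to $t^{-2\nu}G_1(0)$, and one block for each field location. Taking $\beta=0$, Lemma 5 and (6) give
$$\lim_{\kappa\to\infty}Q\le C\big(Nt^{2\nu}+t^{2(\nu-r)}+\delta^{2(r+1-\nu)}\big),\qquad\lim_{\kappa\to\infty}\det\mathbf G\le C^Mt^{-2\nu N}q^{2\nu K}(t\delta)^{-C}.$$

At the estimate, apply Lemma 2(a) with the initial runs listed first, using only the separation in $\tau$. With $\eta=\max(N^{-s},q)\to0$,
$$\det\mathbf G(\hat\kappa,\hat t)\ge c^MN^{-2\nu sN}q^{2\nu K}\max(1,\eta\hat t)^{-2\nu M}. \tag{10}$$
Comparing the values of $F$ gives $\hat Q\le E\max(1,\eta\hat t)^{2\nu}$, where
$$E=C\big(Nt^{2\nu}+t^{2(\nu-r)}+\delta^{2(r+1-\nu)}\big)\,(N^s/t)^{2\nu N/M}\,(t\delta)^{-C/M}.$$
We take $t=N^{-u}$ for a constant $u>0$.

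In case (i), choose $u>1/(2\nu)$. The last two factors of $E$ tend to $1$, so (5) gives $\limsup\hat Q\le C\delta^{2(r+1-\nu)}$.

In case (ii), let $B\ge u(\nu-r)/(r+1-\nu)$. Then
$$E\le N^{1-2(\nu-r)u+2\nu\varphi(s+u)+o(1)}.$$
Since $\nu\varphi<\nu-r$, the exponent is negative for $u$ large enough. Then (5) gives $\hat Q\to0$.

In both cases, Lemmas 4 and 3 give the conclusion. ∎

*Remark.* Proposition 2 also holds for product covariances $\sigma^2R_\psi(x-x')\,G_t(0,\tau-\tau')$. Here $R_\psi$ is any family of correlation functions that, along some sequence of values of $\psi$, tends to $0$ at every nonzero argument. The block-diagonal limit is unchanged. Lemma 4 uses only restrictions to a fixed $x$, where the kernel is also unchanged. Finally, (10) follows by testing the conditional variance at a design point $(x',\tau')$ with $R_\psi(x-x')\,\chi(0,(\tau-\tau')/\rho)$.

## Proof of Proposition 3

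Take $N$ large. Put $h=N^{-1/\ell}$ and $a=2\nu N/M$, so that $a\to2\nu\varphi$. Define
$$\rho=\rho(\kappa)=\max\big\{N^{-1/p},\ h\kappa^{d/\ell},\ \kappa N^{-1/d}\big\}.$$
The three terms take over from one another at $\kappa=N^{-1/p}$ and $\kappa=N^{1/d}$. By B5, the points of $A_\kappa\mathbf D^0$ are at least $c\rho$ apart. Also, $q\le N^{-1/p}\le\min(1,\rho)$.

**Step 1: lower bounds on $Q$.** Write $\kappa'=\max(\kappa,N^{-1/p})$. We claim that, for every $t$,
$$Q(\kappa,t)\ge c\begin{cases}(\kappa')^{-2\nu},&\kappa\le1,\\ \kappa^d,&1\le\kappa\le N^{1/d},\\ N\rho^{-2\nu},&\kappa\ge N^{1/d}.\end{cases} \tag{11}$$

By B6 and continuity, there are $c_1>0$ and a cube $X_0\subset\mathcal X$, of side $w_0$, such that
$$\sup_{\tau\in\mathcal T}|y(x,\tau)-P(x,\tau)|\ge2c_1\qquad\text{for all }x\in X_0,\ P\in\mathcal P.$$
Let $U\subset X_0$ be a cube of side $w\ge L_1N^{-1/d}$, and map $U\times\mathcal T$ affinely onto the unit cube. By B4, the initial runs in this box then have covering distance at most $(\Lambda/L_1^d)^{1/\ell}$.

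For a large constant $L_1$, no $P\in\mathcal P$ is within $c_1$ of $y$ at all these runs. Indeed, the runs are norming, so such a $P$ would be uniformly bounded on the box. Then $y-P$ would be uniformly Lipschitz in the rescaled coordinates, and so smaller than $2c_1$ in absolute value on the whole box.

For $\kappa\ge1$, take $w=\max(w_0/\kappa,\,L_1N^{-1/d})$, and choose $cw^{-d}$ such cubes $U$ with disjoint interiors. The sets $A_\kappa(U\times\mathcal T)$ lie in cubes of side $\kappa w/w_0$ with bounded overlap. Since constants belong to $\mathcal P$, Lemma 1(d) gives $Q\ge cw^{-d}(\kappa w)^{-2\nu}$. This proves the last two cases of (11).

For $\kappa\le1$, exchange the roles of $x$ and $\tau$. Use one box $\mathcal X\times U$, where $U$ has side of order $\kappa'$. Its image under $A_\kappa$ lies in a cube of side $C\kappa'$, which gives the first case.

**Step 2: two possible regimes.** Let $J=e^Fq^{-2\nu K/M}$. Lemma 2(b) and (6) give $J(1,1)\le Ch^a$. Hence $\hat J=J(\hat\kappa,\hat t)$ satisfies
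$$\hat J\le Ch^a\to0. \tag{12}$$
In the rest of the proof, $\kappa,t,\rho$ refer to the estimate. Lemma 2(a) gives
$$\hat J\ge c\,\hat Q\,\min(\rho,1/t)^a\,\max(1,qt)^{a-2\nu}.$$
If $t\ge1$ and $1/t\le\rho$, then (4) makes the right side at least $c$, contradicting (12). So $t<1$ or $\rho<1/t$. In both cases $qt\le1$, and
$$\hat J\ge c\,\hat Q\min(\rho,1/t)^a. \tag{13}$$

Suppose first that $\kappa\le N^{1/d}$. Then $\rho\le1$, so $\rho\le1/t$, and $\rho/h=(\kappa')^{d/\ell}$. By (11), (13) and $a\le2\nu$,
$$\frac{\hat J}{h^a}\ge c\,\hat Q\,(\kappa')^{ad/\ell}\ge c\begin{cases}(\kappa')^{-2\nu p/\ell},&\kappa\le1,\\ \kappa^d,&\kappa\ge1.\end{cases}$$
Suppose next that $\kappa>N^{1/d}$. Then $\rho>1$, so $t<1$, and (13) gives $\hat Q\le C\hat J$.

In view of (12), one of the following holds:

- **(I)** $c\le\kappa\le C$, $\ \hat Q\le C$ and $\hat J\ge ch^a$;
- **(II)** $\kappa>N^{1/d}$, $\ t<1$ and $\hat Q\le Ch^a$.

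To decide between them, put
$$u_*=\frac{d+2\nu}{2rd}>\frac1d,\qquad\kappa_*=N^{u_*},\qquad\rho_*=\kappa_*N^{-1/d}.$$
This choice makes $N\rho_*^{-2\nu}=\kappa_*^{-2(\nu-r)}$. Moreover,
$$\kappa_*^{-2(\nu-r)}(\rho_*/h)^a=N^{\Gamma+o(1)},\qquad\Gamma=2\nu\varphi\Big(u_*-\frac p{d\ell}\Big)-2(\nu-r)u_*. \tag{14}$$
Substituting the value of $u_*$ shows that $\Gamma$ has the sign of $\varphi-\varphi^*$.

**Step 3: the case $\varphi<\varphi^*$.** We bound $J$ at the pair $(\kappa_*,1/\kappa_*)$.

The sum of the functions $f_i$ of Lemma 5 interpolates the added runs. Since $B\ge B^*$, its squared norm is at most $C\kappa_*^{-2(\nu-r)}$. Its errors at the initial runs are bounded. We correct them with $N$ multiples of $\chi((\cdot-v)/(c\rho_*))$, $v\in A_{\kappa_*}\mathbf D^0$. By B5, for $c$ small, these bumps have disjoint supports that miss the added runs. Lemma 1(b), together with the bound of the $H^m$ norm by the $H^{\lceil m\rceil}$ norm, shows that their sum has squared norm at most $CN\rho_*^{-2\nu}$. Hence
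$$Q(\kappa_*,1/\kappa_*)\le C\kappa_*^{-2(\nu-r)}.$$

Since $\rho_*\ge1$, Lemma 2(b) applies to the initial runs with $k=d$ and $R=\kappa_*$. It bounds their determinant by $C^N\rho_*^{2\nu N}$. With (6) and (14),
$$\hat J\le e\,J(\kappa_*,1/\kappa_*)\le C\kappa_*^{-2(\nu-r)}\rho_*^a=o(h^a).$$
This excludes (I). So (II) holds and $\hat Q\to0$. Lemmas 4 and 3 give (3).

**Step 4: the case $\varphi>\varphi^*$.** Here $2(\nu-r)<a<2\nu$. Suppose that (II) holds. By B7 and Lemma 4, some derivative $\partial^\alpha_\tau\hat f$ of order $r$ differs by at least $c$ between two of the points $(\kappa x_i,\theta_0)$. The two bounds of Lemma 1(a) then give
$$\hat Q\ge c\max(t,1/\kappa)^{2(\nu-r)}. \tag{15}$$
If $1/t\le\rho$, then (13) and (15) give $\hat J\ge ct^{2(\nu-r)-a}\ge c$, contradicting (12). Otherwise, (11), (13) and (15) give
$$\hat J\ge c\max\big\{N\rho^{a-2\nu},\ \kappa^{-2(\nu-r)}\rho^a\big\},\qquad\rho=\kappa N^{-1/d}.$$
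The first term decreases with $\kappa$, the second increases, and they are equal at $\kappa_*$. By (14), $\hat J/h^a\ge N^{\Gamma+o(1)}\to\infty$, again contradicting (12).

So (I) holds, and $[\mu-y]_\nu\le C$. By B4, the covering distance of the design is at most $Ch$. Lemma 1(c) gives $|\mu-y|\le Ch^\nu$ and $\|V\|\le Ch^{2\nu}/M$. Lemma 3 completes the proof. ∎

## Proof of Proposition 4

Each field location carries at least $cN$ initial runs. Lemma 2(b) with $k=p$ and $R=1$, together with (6), gives
$$\det\mathbf G(1,1)\le C^MN^{-2\nu N/p}q^{2\nu K}.$$
The lower bound (10) holds with $s=1/p$. Since $Q(1,1)\le C$, we obtain $\hat Q\le C\max(1,\eta\hat t)^{2\nu}$, and (5) gives $\hat Q\le C$.

Thus $[(\mu-y)(x_i,\cdot)]_\nu\le C$ for every $i$, whatever $\hat\kappa$ is. Lemma 1(c) on $\mathcal T$ gives $|\mu-y|\le CN^{-\nu/p}$ on $\mathbf X^f\times\mathcal T$ and $\|V\|\le CN^{-2\nu/p}/M$. Lemma 3 completes the proof. ∎

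## References

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12:2879–2904.

Damblin, G., Barbillon, P., Keller, M., Pasanisi, A., and Parent, É. (2018). Adaptive numerical designs for the calibration of computer codes. *SIAM/ASA Journal on Uncertainty Quantification*, 6(1). arXiv:1502.07252.

DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37:455–466.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463.

Frolov, K. K. (1976). Upper error bounds for quadrature formulas on function classes. *Doklady Akademii Nauk SSSR*, 231:818–821.

Helin, T., Stuart, A. M., Teckentrup, A. L., and Zygalakis, K. C. (2023). Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures. arXiv:2302.04518.

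Karvonen, T. (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA Journal on Uncertainty Quantification*, 11(4).

Karvonen, T. and Oates, C. J. (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research*, 24.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J., and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3):926–958.

Kennedy, M. and O'Hagan, A. (2001). Bayesian calibration of computer models. *Journal of the Royal Statistical Society, Series B*, 63(3):425–464.

Kim, H. and Sanz-Alonso, D. (2024). Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration. arXiv:2401.17037.

Liu, F., Bayarri, M., and Berger, J. (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. *Bayesian Analysis*, 4(1):119–150.

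Schaback, R. (1995). Error estimates and condition numbers for radial basis function interpolation. *Advances in Computational Mathematics*, 3(3):251–264.

Song, G., Riddle, J., Fasshauer, G. E., and Hickernell, F. J. (2012). Multivariate interpolation with increasingly flat radial basis functions of finite smoothness. *Advances in Computational Mathematics*, 36:485–501.

Stein, M. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Mathematics of Computation*, 87:721–753.

Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 8(4):1310–1337.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

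Wynne, G., Briol, F.-X., and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *Journal of Machine Learning Research*, 22.
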